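# The Cost of Escaping Token Clustering: A Depth–Context Law for Trained Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention drives tokens toward a few clustered states, and a recent turnpike theorem shows that a mean-field Transformer trained on one prompt can remain clustered until its last layers. A network trained on many prompts must also carry its input through the interior layers. We determine the cost of doing so in the same noisy model, with $N$ tokens, depth $T$, frozen attention, and a trained feedforward network (FFN). Suppose that the attention energy has $M$ wells and that $\log N\ll T\le e^{N^{1/3}}$. Beating the best predictor with $M$ possible outputs by a fixed margin requires weights of squared norm of order $T/\log N$, and this order suffices to approach the Bayes risk of any task. Optimal training with weight decay $\lambda_{\rm reg}$ therefore has a phase transition at $\lambda_{\rm reg}T\asymp\log N$. The lower bound has this sharp form when the energy has finitely many critical points, which holds for a generic frozen potential. Without this condition it loses one factor $\log N$. The upper bound rests on two further results: FFN-only training approximates every continuous map between token distributions, and saddles of the energy can undo clustering. For $N=\infty$ we prove that passing through saddles is necessary.

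## 1 Introduction

A Transformer (Vaswani et al., 2017) can be viewed as a system of interacting tokens in which depth plays the role of time. For prescribed symmetric weights, this system is a gradient flow whose energy favors clustered token distributions (Sander et al., 2022; Geshkovski et al., 2025; Chen et al., 2025). Clustering is also a loss of information, since different prompts are sent to the same state.

Isobe, Inoue, and Imaizumi (2026) brought training into this theory. They optimize an FFN with weight decay and find initial clustering, a long plateau at a well of the energy, and an escape in the final layers. Their turnpike theorem concerns one prompt with infinitely many tokens, a small initial energy gap, and a loss that is small relative to the weight decay. With one prompt there is nothing to remember. On a data set, a network that holds every prompt at one of two wells can pass essentially one bit to its output. This leads to the following question.

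> **Q.** *Can training carry the input through a deep clustering Transformer, and at what cost?*

We show that it can, and that the least squared norm of the weights is of order $T/\log N$. This order is attained by repeating a cycle with four phases.

- **Phase 1 (Compression):** at a well, attention shrinks the differences between prompts exponentially.
- **Phase 2 (Transfer):** a short FFN burst moves the cluster to the stable manifold of a saddle.
- **Phase 3 (Amplification):** at the saddle, attention expands the differences again.
- **Phase 4 (Refresh):** a second burst removes the accumulated error.

A cycle has bounded cost regardless of its length. Token fluctuations of size $N^{-1/2}$ limit that length to order $\log N$. The contributions are as follows.

1. Section 3.2 proves that an FFN of fixed width, with attention frozen, approximates every continuous map between token distributions. It then constructs the cycle.
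2. Section 3.3 proves a converse for all weights and all inputs. If the weights are too small for the depth, the network transmits only the name of a well.
3. Section 3.4 derives the cost law and the phase transition. It also shows that, for $N=\infty$ and small weight decay, optimal networks spend a positive fraction of their depth at saddles. The clustered turnpike therefore does not extend to data sets in this regime.

**Notation.** Let $d\ge3$ and $\mathbb S=\mathbb S^{d-1}$. Let $\omega$ be the uniform distribution and $\mathcal P$ the set of probability measures on $\mathbb S$. Measures are identified with their densities with respect to $\omega$. For a distribution $z$ of zero mass, put $\|z\|_j=\|(-\Delta)^{(j-d-3)/2}z\|_{L^2(\omega)}$ and $\|z\|=\|z\|_0$, and let $H_j$ be the corresponding Hilbert space. The distance $\|\mu-\nu\|$ metrizes the narrow topology of $\mathcal P$ and is bounded by a multiple of the Wasserstein distance $\mathsf W_1$. Euclidean and Frobenius norms are written $|\cdot|$, and $G_\#$ is the pushforward by $G$.

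## 2 Framework and problem setting

### 2.1 Token dynamics and its mean-field limit

Fix $\varepsilon>0$, a matrix $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$, and a frozen potential $U\in C^\infty(\mathbb S)$. Set
$$K(x,y)=e^{\langle x,Ay\rangle},\qquad V_\mu=U+K*\mu,\qquad u_W(x)=(I-xx^\top)W\sigma(x).$$
Here $K*\mu=\int K(\cdot,y)\,d\mu(y)$, the feature map $\sigma:\mathbb S\to\mathbb R^{d'}$ is smooth, and $W\in\mathbb R^{d\times d'}$. Given weights $W\in L^2(0,T)$, the tokens follow
$$dX_i=(\nabla V_{\mu^N_t}+u_{W_t})(X_i)\,dt+\sqrt{2\varepsilon}\,dB_i,\qquad \mu^N_t=\frac1N\sum_{i=1}^N\delta_{X_i(t)},\tag{2.1}$$
with independent Brownian motions $B_i$ on $\mathbb S$. The case $N=\infty$ is
$$\partial_t\mu_t+\operatorname{div}\big(\mu_t(\nabla V_{\mu_t}+u_{W_t})\big)=\varepsilon\Delta\mu_t.\tag{2.2}$$
We write $\Phi^W_t$ for its solution map and $\Phi_t=\Phi^0_t$. For $U=0$, these are the two models of Isobe et al. (2026). A nonzero $U$ represents a frozen FFN of gradient type.

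### 2.2 Optimal control formulation of training on a data distribution

A task consists of a compact metric label space $\mathcal Y$, a law $\pi$ on $\mathcal P\times\mathcal Y$, and a continuous loss $\ell$ on $\mathcal P\times\mathcal Y$. Draw a prompt and a label $(\mu,y)\sim\pi$, and then draw the input tokens independently from $\mu$. If $N=\infty$, the input is $\mu$ itself. All prompts share the same weights. The risk and the training objective are
$$\mathcal R_{N,T}(W)=\mathbb E\,\ell(\mu^N_T,y),\qquad J(W)=\mathcal R_{N,T}(W)+\frac{\lambda_{\rm reg}}2\|W\|_{L^2}^2.$$
The cost of reaching risk $R$ is
$$\mathcal C_{N,T}(R)=\inf\{\|W\|_{L^2}^2:\mathcal R_{N,T}(W)\le R\}.$$

Let $R_n$ be the infimum of $\mathbb E\,\ell(F(\mu),y)$ over Borel maps $F:\mathcal P\to\mathcal P$ with at most $n$ values. The infimum over all Borel maps is the Bayes risk $R_\infty$. Compactness gives $R_n\downarrow R_\infty$. Randomizing the predictor does not lower these infima, so $\mathcal R_{N,T}\ge R_\infty$.

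**Example 2.1 (Interpolation).** Let $\pi$ be uniform on $n$ distinct prompts with distinct targets $y\in\mathcal P$, and let $\ell=\mathsf W_1$. Then $R_\infty=0$, while $R_M>0$ for every $M<n$.

## 3 Main mathematical results

Complete proofs are given in Appendix A.

### 3.1 Landscape of the energy

For $W=0$, equation (2.2) is the Wasserstein gradient flow of
$$E(\mu)=\varepsilon\int\mu\log\mu\,d\omega-\int U\,d\mu-\frac12\iint K\,d\mu\,d\mu.$$
The critical set $\operatorname{Crit}E$ consists of the solutions of $\rho\propto e^{V_\rho/\varepsilon}$. The Hessian at such a point, on smooth $z$ of zero mass, is
$$\operatorname{Hess}_\rho(z)=\varepsilon\int\frac{z^2}{\rho}\,d\omega-\iint K\,dz\,dz.$$
We call $\rho$ a *well* if this form is positive definite, and a *saddle* if it takes a negative value.

**Assumption 3.1 (Landscape).** The energy has more than one critical point, and each critical point is a well or a saddle.

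**Proposition 3.2.** *Under Assumption 3.1 there are finitely many wells $\bar\mu_1,\dots,\bar\mu_M$, with $M\ge1$, and the set $\Sigma$ of saddles is compact and nonempty. The assumption can be verified as follows.*

1. *If $U=0$, $\lambda_1>\lambda_2$, and $\varepsilon$ is small, it holds with $M=2$.*
2. *For any $A$, $\varepsilon$, and $k$, there is a $C^k$-open and dense set of smooth $U$ for which $\operatorname{Crit}E$ is finite and consists of wells and saddles. For such $U$, the assumption holds unless the critical point is unique. In particular, it holds for all small such $U$ when $A$ and $\varepsilon$ are as in (1).*
3. *Let $U=0$, $A=\beta\operatorname{diag}(a_1,\dots,a_d)$, and $\varepsilon=\beta\varepsilon_0$, where $a_1>\dots>a_d>0$, $d\varepsilon_0<a_1$, and $d\varepsilon_0\ne a_j$ for all $j$. For small $\beta>0$, it holds with $M=2$, and $\operatorname{Crit}E$ is finite.*

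Case (1) is the double-well setting of Isobe et al. (2026). From now on, put
$$q=1\ \text{ if }\operatorname{Crit}E\text{ is finite},\qquad q=2\ \text{ otherwise}.$$

### 3.2 Universality and storage with frozen attention

**Assumption 3.3 (Features).** The components of $\sigma$ span a space containing $1,x_1,\dots,x_d$.

An affine layer satisfies this condition. So does a GELU layer with a bias and neurons in the directions $\pm e_i$, because $\mathrm{GELU}(t)-\mathrm{GELU}(-t)=t$.

**Theorem 3.4 (Universality).** *Suppose Assumption 3.3. For every continuous $F:\mathcal P\to\mathcal P$ and every $\delta>0$, there are $T$ and piecewise constant weights $W$ such that*
$$\sup_{\mu\in\mathcal P}\|\Phi^W_T\mu-F(\mu)\|\le\delta.$$

*Proof sketch.* The position of a token can encode a finite record, which the FFN can rewrite. The attention force gives each token a noisy measurement of the fraction of tokens with a given record. By repeating such measurements, each token estimates the whole input distribution. It then uses its own noise to sample from the required output.

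The next result controls the cost when the depth is prescribed and large.

**Proposition 3.5 (Storage cycle).** *Suppose Assumptions 3.1 and 3.3. For every $n$, there are $r,b,L_0>0$ and disjoint closed balls of radius $2r$, centered at $\zeta_1,\dots,\zeta_n\in\mathcal P$, with the following property. For every $L\ge L_0$, there are weights on $[0,L]$ with $\sup_t|W_t|\le b$ and $\|W\|_{L^2}^2\le b$ such that*
$$\|\mu-\zeta_j\|\le2r\quad\Longrightarrow\quad\|\Phi^W_L\mu-\zeta_j\|\le r\qquad(1\le j\le n).$$

### 3.3 Collapse under a weight budget

**Theorem 3.6 (Collapse).** *Suppose Assumption 3.1. For each $\delta>0$, there are $C_\delta$ and $N_\delta$ such that the following statements hold for $N_\delta\le N<\infty$ and all $W\in L^2(0,T)$.*

*(a) If $T\ge C_\delta(1+\|W\|_{L^2}^2)(\log N)^q$, there are laws $\mathsf Q_1,\dots,\mathsf Q_M$ on $\mathbb S^N$ and probability vectors $\alpha(\mathbf x)$ such that*
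$$\Big\|\operatorname{Law}\big(X(T)\mid X(0)=\mathbf x\big)-\sum_{m=1}^M\alpha_m(\mathbf x)\mathsf Q_m\Big\|_{\rm TV}\le\delta\qquad\text{for all }\mathbf x\in\mathbb S^N.$$

*(b) If $T\le e^{N^{1/3}}$, then for every input,*
$$\mathbb E\operatorname{Leb}\big\{t\le T:\min_m\|\mu^N_t-\bar\mu_m\|>\delta\big\}\le C_\delta(1+\|W\|_{L^2}^2)(\log N)^q.$$

Part (a) concerns the joint law of all labeled tokens, so no readout can recover more information. Part (b) is a turnpike estimate that requires neither optimality nor a condition on the input. Both apply throughout training by any descent method started at $W=0$, since $J(W)\le J(0)$ gives $\|W\|_{L^2}^2\le2\operatorname{osc}\ell/\lambda_{\rm reg}$.

*Proof sketch.* Under the condition in (a), some interval of length of order $(\log N)^q$ carries almost no weight. On this interval, token fluctuations push the system off the saddles and into a well. A further depth of order $\log N$ erases everything except the name of that well.

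### 3.4 The cost law and the trained dynamics

**Theorem 3.7 (Cost law).** *Suppose Assumptions 3.1 and 3.3, and fix a task and a level $R>R_\infty$. There are $c,C,T_0,N_0>0$ such that, for $N_0\le N\le\infty$ and $T_0\le T\le e^{N^{1/3}}$,*
$$\mathcal C_{N,T}(R)\le C\Big(1+\frac T{\log N}\Big).$$
*If $R>R_M$, then $\mathcal C_{N,T}(R)\le C$. If $R<R_M$, then*
$$\mathcal C_{N,T}(R)\ge\frac{c\,T}{(\log N)^q}-1.$$

Thus, when $\operatorname{Crit}E$ is finite and $T\gg\log N$,
$$\boxed{\ \mathcal C_{N,T}(R)\asymp\frac T{\log N}\quad\text{for every }R\in(R_\infty,R_M).\ }$$

**Corollary 3.8 (Phase transition).** *Under the same assumptions, let $N,T\to\infty$ and $\lambda_{\rm reg}\to0$, with $T\le e^{N^{1/3}}$. If $J(W^*)\le\inf J+o(1)$, then*
$$\mathcal R_{N,T}(W^*)\longrightarrow\begin{cases}R_\infty&\text{if }\lambda_{\rm reg}T/\log N\to0,\\ R_M&\text{if }\lambda_{\rm reg}T/(\log N)^q\to\infty.\end{cases}$$

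In the double-well setting, the optimal network attains the Bayes risk in the first regime and the risk of the best one-bit predictor in the second.

For $N=\infty$, the cost is bounded uniformly in depth. The last result shows where such networks spend their layers.

**Theorem 3.9 (Saddle plateaus).** *Suppose Assumption 3.1, let $N=\infty$, and fix $R<R_M$. There is $\theta>0$ with the following property. If $\|W^T\|_{L^2}^2=o(T)$ and $\mathcal R_{\infty,T}(W^T)\le R$, then for every $\delta>0$,*
$$\liminf_{T\to\infty}\frac1T\,\mathbb E\operatorname{Leb}\big\{t\le T:\operatorname{dist}(\Phi^{W^T}_t\mu,\Sigma)\le\delta\big\}\ge\theta.$$
*If Assumption 3.3 holds and $R_\infty<R<R_M$, this applies to minimizers of $J$ for every sufficiently small fixed $\lambda_{\rm reg}>0$.*

By Example 2.1, three prompts suffice to produce this behavior in the double-well setting.

## 4 Related Work, Limitations, and Discussion

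**Relation to trained mean-field Transformers.** The model, the control formulation, and the Hessian asymptotics at the two wells come from Isobe et al. (2026). Theorem 3.9 does not contradict their turnpike theorem, which treats one prompt under a smallness condition. Barboni et al. (2026) and Herty and Liu (2026) study gradient training of mean-field Transformers. Our question is complementary: we ask what weights of a given norm can achieve as depth and context length grow.

**Relation to controllability.** The closest result to Theorem 3.4 is that of Geshkovski, Rigollet, and Ruiz-Balet (2024). They match finitely many pairs of measures without noise by controlling both attention and the FFN. Here attention is frozen, and the approximation is uniform on $\mathcal P$. We use the Lie-bracket method of Agrachev and Sarychev (2020). Lemma A.2(a) is a spherical analogue of a theorem of Ogievetsky (1973), and Lemma A.2(b) is in the spirit of Brenier and Gangbo (2003). Tokens carrying finite records resemble the population protocols of Angluin et al. (2006).

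**Relation to metastability and information loss.** Monmarché (2025), Banerjee (2026), and Chan-ashing and Cormier (2026) study confinement of uncontrolled particle systems near wells. Logarithmic exit times from saddles go back to Kifer (1981). The comparison of two nearby runs and the localization argument in Appendix A.4 adapt ideas of Jin et al. (2021). We also use the relative entropy method (Jabin and Wang, 2018) and the log-Harnack inequality (Wang, 2010). Information loss under a power constraint was studied for relay chains by Polyanskiy and Wu (2016), and the cost of periodic refresh for physical memories by Chiuchiù et al. (2018).

**Limitations.** For $U=0$ and small noise, we do not know whether $\operatorname{Crit}E$ is finite, so a factor $\log N$ separates our bounds there. Depth is continuous, and the noise is positive and independent across tokens. The constants are not explicit and depend on the model and the task. We do not claim that minimizers use our particular cycle, or that gradient descent finds a minimizer.

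## 5 Conclusion

In this model, training can overcome clustering on every task, with attention frozen and an FFN of fixed width. The wells store $M$ symbols at bounded cost. For generic landscapes, storing more costs a constant amount of squared weight norm per depth $\log N$. The ratio $\lambda_{\rm reg}T/\log N$ therefore determines whether an optimally trained network retains its input.

## A Additional proofs

Constants $c,C>0$ may change from line to line. They do not depend on $N$, $T$, or the initial state.

### A.1 Estimates used throughout

#### Differences of solutions

A *solution* is a solution of (2.2) or an empirical measure of (2.1). For two solutions with the same weights and independent noises, $z=\mu-\mu'$ satisfies
$$dz=\big[\varepsilon\Delta z-\operatorname{div}(z(\nabla V_\mu+u_{W_t}))-\operatorname{div}(\mu'\nabla K*z)\big]dt+d\mathcal M_t.\tag{A.1}$$
Each empirical solution $\mu$ contributes $\frac{2\varepsilon}N\int|\nabla f|^2d\mu_t$ to the quadratic variation rate of the martingale $\langle f,\mathcal M_t\rangle$. A mean-field solution contributes nothing.

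The map $x\mapsto\delta_x-\omega$ is $C^2$ into $H_1$, so Itô's formula applies to bounded quadratic forms on $H_0$. The Itô correction is $O(1/N)$, and the quadratic variation rate is $O(\|z\|^2/N)$. Multiplication by a smooth function is bounded on Sobolev spaces, and $K*$ maps $H_0$ boundedly into every $C^k$. Writing $\mathcal D$ for the drift of a process, we obtain
$$\mathcal D\|z\|^2\le-\varepsilon\|z\|_1^2+C(1+|W_t|^2)\|z\|^2+C/N.\tag{A.2}$$

**Lemma A.1.** *In (c)–(e), the constants may depend on an upper bound for $\|W\|_{L^2(0,1)}$.*

*(a) The map $\Phi^W_t$ has Lipschitz constant at most $\exp\big(C(t+\|W\|^2_{L^2(0,t)})\big)$.*

*(b) For solutions of (2.2) and $0<t_1<t_2$,*
$$c\int_{t_1}^{t_2}\|\partial_t\mu_t\|^2dt\le E(\mu_{t_1})-E(\mu_{t_2})+C\|W\|_{L^2(t_1,t_2)}^2.$$
*The fixed points of $\Phi_1$ are exactly the critical points.*

*(c) One has $\sup_{t\le1}\|\Phi^W_t\mu-\Phi_t\mu\|\le C\|W\|_{L^2(0,1)}$.*

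*(d) The map $\Phi^W_1$ is bounded and Lipschitz from $\mathcal P$ into every $H^k(\mathbb S)$. Hence $E\circ\Phi^W_1$ is bounded and $\frac12$-Hölder.*

*(e) From any initial configuration,*
$$\mathbb P\Big(\sup_{t\le1}\|\mu^N_t-\Phi^W_t\mu^N_0\|>N^{-1/4}\Big)\le Ce^{-c\sqrt N}.$$

*Proof.* Part (a) follows from (A.2) and Gronwall's inequality. Part (c) follows in the same way, with a source term of $H_{-1}$ norm at most $C|W_t|$.

For (b), write $\partial_t\mu=-\operatorname{div}(\mu v)$ with $v=\nabla V_\mu-\varepsilon\nabla\log\mu+u_W$. Then
$$\frac d{dt}E=-\int|v|^2d\mu+\int v\cdot u_W\,d\mu,\qquad\|\partial_t\mu\|^2\le C\int|v|^2d\mu.$$
Young's inequality gives the estimate. A fixed point of $\Phi_1$ must have $v=0$.

For (d), the calculation leading to (A.2) gives, for every integer $k$,
$$\frac d{dt}\|\mu\|_{H^k}^2+c\|\mu\|_{H^{k+1}}^2\le C(1+|W_t|^2)\|\mu\|_{H^k}^2.$$
This gains one derivative on any time interval. Iterating bounds $\mu_t$ in every $H^k$ for $t\in[\frac12,1]$. On that interval, (A.1) gives the same inequality for $z$, and a second iteration gives the Lipschitz bound.

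For (e), let $z_t=\mu^N_t-\Phi^W_t\mu^N_0$ and $\theta_t=\exp(-C'\int_0^t(1+|W_s|^2)ds)$. By (A.2) and the quadratic variation bound, $\exp(\theta_tN\|z_t\|^2-C't)$ is a supermartingale for large $C'$. Apply the maximal inequality. ∎

We also use *synchronous coupling*. Realize the spherical noise as $\sum_\alpha\Omega_\alpha X\circ dB^\alpha$, where the $\Omega_\alpha$ generate the coordinate-plane rotations. If two tokens receive the same noise, their Euclidean distance changes only through their drifts.

#### Linearization

The linearized operator at a critical point $\rho$ is
$$\mathsf Lz=\operatorname{div}\big(\rho\nabla(\varepsilon z/\rho-K*z)\big).$$
Let $\mathsf G=-\operatorname{div}(\rho\nabla\,\cdot\,)$. Then $\mathsf L$ is symmetric for the scalar product $\int z\,\mathsf G^{-1}z'\,d\omega$, with quadratic form $-\operatorname{Hess}_\rho$. It equals $\varepsilon\Delta$ plus lower-order terms. It therefore has a basis of smooth eigenfunctions, with eigenvalues $\kappa_1\ge\kappa_2\ge\cdots\to-\infty$. We have $\kappa_1<0$ at a well and $\kappa_1>0$ at a saddle.

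The coordinates in this basis are $z_i=\langle\varphi_i,z\rangle$, with $\varphi_i$ smooth and nonconstant. By elliptic regularity and interpolation, the basis can be normalized so that
$$\|z\|_j^2\asymp\sum_i(1+\kappa_1-\kappa_i)^jz_i^2\qquad(j=-1,0,1).$$
Put $\|z\|_\rho^2=\sum_i z_i^2$. It follows that
$$\|e^{t\mathsf L}z\|\le Ce^{\kappa_1t}\|z\|,\qquad\|e^{t\mathsf L}z\|\le C(1+t^{-1/2})e^{\kappa_1t}\|z\|_{-1}.\tag{A.3}$$
Equation (A.1) becomes
$$dz=(\mathsf Lz+S_tz)\,dt+d\mathcal M_t,\qquad\|S_tz\|_{-1}\le C\big(\|\mu_t-\rho\|+\|\mu'_t-\rho\|+|W_t|\big)\|z\|.\tag{A.4}$$
If $\rho$ is a well and $\gamma=-\kappa_1$, then
$$\mathcal D\|z\|_\rho^2\le(-\gamma+C|W_t|^2)\|z\|_\rho^2+C/N\tag{A.5}$$
as long as both solutions are sufficiently close to $\rho$. In particular, each well attracts a neighborhood under $\Phi_t$.

#### Trapping

For a well $\bar\mu_m$, let $\mathcal B_m$ be a small closed ball around it in the norm $\|\cdot\|_{\bar\mu_m}$. Let $2\mathcal B_m$ be the ball of twice the radius, chosen so that (A.5) holds there. Once the wells are known to be finite in number, we take these balls disjoint.

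Call an interval $I$ *quiet* if $\|W\|_{L^2(I)}\le\eta$, where $\eta>0$ is a small constant. Call a run of (2.1) *regular* if, on each unit step, it stays within $N^{-1/4}$ of the mean-field solution restarted from its empirical measure. By Lemma A.1(e), a run on a quiet interval of integer length $L$ is regular except with probability $CLe^{-c\sqrt N}$.

By (A.5) and Lemma A.1(c), the following holds for small $\eta$ and large $N$.

> **(T)** On a quiet interval, a regular run or a mean-field solution that is in $\mathcal B_m$ at an integer time is in $\mathcal B_m$ at all later integer times, and in the interior of $2\mathcal B_m$ between them.

### A.2 Proof for Section 3.1

**General structure.** The critical set is compact by Lemma A.1(a,b). Being a saddle is an open condition within this set, and wells are isolated by (A.5). Hence the wells form a finite set and $\Sigma$ is compact. A global minimizer of $E$ exists, satisfies the Gibbs equation, and is not a saddle. Thus $M\ge1$.

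By Lemma A.1(b), every uncontrolled trajectory accumulates at a critical point. If $\Sigma$ were empty, the domains of attraction would split the connected space $\mathcal P$ into $M\ge2$ disjoint nonempty open sets. This is impossible.

**Case (1).** Write $K(x,y)=\langle k(x),k(y)\rangle$ with the Hilbert-valued map $k(x)=((A^{1/2}x)^{\otimes n}/\sqrt{n!})_{n\ge0}$. Let $f_\varepsilon(w)$ be the mean of $k$ under the density proportional to $e^{\langle k(x),w\rangle/\varepsilon}$. Critical points correspond to fixed points of $f_\varepsilon$, and $Df_\varepsilon=\varepsilon^{-1}\operatorname{Cov}(k)$. A critical point is a well if $\|Df_\varepsilon\|<1$ and a saddle if $\|Df_\varepsilon\|>1$.

Let $e$ be a unit eigenvector of $A$ with eigenvalue $\lambda$. The function $\langle k(x),k(e)\rangle=e^{\lambda\langle x,e\rangle}$ has its unique maximum at $e$, with Hessian $-\lambda e^\lambda I$. As $w\to k(e)$, the potentials converge in every $C^j$. Laplace's method therefore gives
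$$Df_\varepsilon(w)\to(\lambda e^\lambda)^{-1}Dk(e)Dk(e)^*\qquad\text{as }(w,\varepsilon)\to(k(e),0).$$
Since $Dk(e)^*Dk(e)=e^\lambda A|_{e^\perp}$, the norm of the limit is $\lambda_2/\lambda_1<1$ if $e=\pm e_1$, and $\lambda_1/\lambda>1$ otherwise.

Consider critical points that are not saddles, along a sequence $\varepsilon\to0$. They satisfy $\operatorname{Cov}(A^{1/2}x)\le\varepsilon I$, so a subsequence converges to some $\delta_e$. The Gibbs equation forces $e$ to maximize $\langle x,Ae\rangle$. Thus $e$ is an eigenvector, and the preceding limit forces $e=\pm e_1$.

For small $\varepsilon$, all such fixed points therefore lie in two fixed small balls around $k(\pm e_1)$, on which $\|Df_\varepsilon\|<1$. Each ball contains at most one fixed point, and that point is a well. A global minimizer and its antipodal image provide one in each ball.

**Case (2).** On $C^k(\mathbb S)/\mathbb R$, define $\Theta(f)=f-K*\rho_f$, where $\rho_f\propto e^{f/\varepsilon}$. Critical points correspond to solutions of $\Theta(f)=U$. The second term has relatively compact range and compact derivative. Hence $\Theta$ is a smooth proper Fredholm map of index zero.

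By the Sard–Smale theorem and properness, its regular values form an open dense set and have finite preimages. The kernel of $D\Theta$ corresponds to the null space of the Hessian. Each such preimage is therefore a well or a saddle. The two wells in (1) persist for small $U$ by the inverse function theorem.

**Case (3).** Divide the potentials by $\beta$. As $\beta\to0$, the maps $\Theta$ converge in $C^1$ to the map with kernel $\sum_i a_ix_iy_i$ and noise $\varepsilon_0$. Their zeros stay in a common compact set. It suffices to show that the limiting zeros are nondegenerate and that exactly two are wells.

The limiting critical points are von Mises–Fisher laws. At concentration $t$, the mean of such a law has length $b(t)$, where $b$ is bounded and strictly concave, $b(0)=0$, and $b'(0)=1/d$ (Watson, 1983). The longitudinal and transverse variances are $b'(t)$ and $b(t)/t$. Self-consistency forces the mean to be $0$, or $\pm b(t)e_j$ with $b(t)/t=\varepsilon_0/a_j$.

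At mean zero, the eigenvalues of the rescaled covariance are $a_i/(d\varepsilon_0)$. At the other points they are $a_i/a_j$ for $i\ne j$, together with $tb'(t)/b(t)<1$. None equals $1$. All are below $1$ only at the two points with $j=1$. ∎

### A.3 Proofs for Section 3.2

#### Maps implemented by the FFN

Let $\mathfrak f$ be the linear space of fields $u_W$, and let $\Gamma$ be the group generated by their flows.

**Lemma A.2.** *Suppose Assumption 3.3.*

*(a) The Lie algebra $\mathfrak g$ generated by $\mathfrak f$ is uniformly dense in the continuous tangent fields.*

*(b) Every Borel map $G:\mathbb S\to\mathbb S$ is a limit in $\omega$-measure of elements of $\Gamma$.*

*Proof.* Let $a_i=e_i-x_ix$. The space $\mathfrak f$ contains $a_i$ and $x_ja_i$. For a monomial $g$ of degree $n\ge1$,
$$[a_i,ga_j]=(\partial_ig)a_j-g\big((n-1)x_ia_j+x_ja_i\big).$$
Suppose that all monomial multiples of the $a_i$ up to degree $n$ lie in $\mathfrak g$. Modulo $\mathfrak g$, we then have $gx_ja_i\equiv-(n-1)gx_ia_j$. If $n\ne2$, applying this twice gives $gx_ja_i\equiv0$. If $n=2$, applying it three times gives
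$$x_kx_lx_ia_j\equiv-x_kx_lx_ja_i\equiv x_kx_ix_ja_l\equiv-x_kx_ix_la_j,$$
with the same conclusion. Every tangent field $X$ equals $\sum_iX_ia_i$, so polynomial approximation proves (a).

By (a), the product formulas for sums and brackets, and Gronwall's inequality, the uniform closure of $\Gamma$ contains all compositions of flows of smooth fields. By the theorems of Lusin and Vitali, $G$ is close in measure to a map that is constant on each of finitely many disjoint closed caps of nearly full total measure. We may take these constants distinct. Contract each cap toward its center, and then move the centers to the prescribed values. The second step is possible by smooth flows because $\dim\mathbb S\ge2$. This proves (b). ∎

Each $g\in\Gamma$ is the time-one flow of piecewise constant weights $W$. Its *fast realization* uses the weights $kW_{kt}$ on $[0,1/k]$. Since the frozen drift is bounded, Gronwall's inequality gives
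$$\mathbb E|X(1/k)-g(X(0))|\le C_gk^{-1/2}\tag{A.6}$$
for a token in the mean-field dynamics, uniformly in its starting point and in the input distribution.

#### Proof of Theorem 3.4

Let $\mathcal S$ be the uniform closure in $C(\mathcal P,\mathcal P)$ of the maps $\Phi^W_T$ with piecewise constant weights. It is closed under composition, and it contains $g_\#$ for $g\in\Gamma$ by (A.6). For $t>0$, the densities $\Phi_t\mu$ are bounded uniformly in $\mu$. Lemma A.2(b) therefore gives
$$G_\#\circ\Phi_t\in\mathcal S\qquad\text{for every Borel map }G\text{ and every }t>0.$$
We approximate $F$ by a finite composition of these maps. We describe the composition by following one token, whose law is the current distribution.

**Step 1: a measurement.** Suppose that the token has a record from a finite set. Some records are marked, and $p$ is the probability of having a marked record. Fix a small $\tau>0$ and assign distinct heights $h\in[0,\tau]$ to the records. Place the token at $\sqrt{1-h^2}\,e_i+he_3$, with $i=2$ if its record is marked and $i=1$ otherwise.

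Repeat the following operation $k$ times. Apply $\Phi_{\tau/k}$, and then move each point of the band $\{|x_3|\le\frac12\}$ along its meridian to the nearest assigned height. The fourth moment of one diffusion increment is $O(k^{-2})$. Hence the token always returns to its own height, except with probability $O(1/k)$. The constant depends on the gaps between the heights.

For $i=1,2$, let $\xi_i(x)=\chi(x_3)x_i/\sqrt{1-x_3^2}$. Here $0\le\chi\le1$ is smooth, compactly supported in $(-1,1)$, and equal to $1$ on $[-\frac12,\frac12]$. The corrections preserve $\xi_i$. Conditionally on the initial record, we therefore have
$$\mathbb E\xi_i(X_t)=\xi_i(X_0)+\int_0^t\mathbb E\big(\varepsilon\Delta\xi_i+\nabla\xi_i\cdot\nabla V_{\mu_s}\big)(X_s)\,ds.\tag{A.7}$$
For large $k$, a token placed near $e_i$ satisfies $\mathbb E\xi_i(X_t)\ge1-C\tau$ and $\mathbb E|\langle X_t,e_3\rangle|\le2\tau$. As $\tau\to0$, it thus stays near $e_i$ in probability, and $\mu_s$ approaches $(1-p)\delta_{e_1}+p\delta_{e_2}$. Both limits are uniform in $s\le\tau$, in $p$, and in the record set.

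At $e_1$ we have $\xi_2=\Delta\xi_2=0$ and $\nabla\xi_2=e_2$. The analogous identities hold for $\xi_1$ at $e_2$. Thus (A.7) gives
$$\begin{aligned}\tau^{-1}\mathbb E\xi_2(X_\tau)&=\nabla U(e_1)\cdot e_2+\lambda_2p+o(1)&&\text{for an unmarked record},\\ \tau^{-1}\mathbb E\xi_1(X_\tau)&=\nabla U(e_2)\cdot e_1+\lambda_1(1-p)+o(1)&&\text{for a marked record}.\end{aligned}$$
Solve the relevant relation for $p$, use the observed value in place of its expectation, and round to a finite grid. For any $\iota>0$, this produces a reading $Y$ with
$$|Y|\le C/\tau,\qquad\big|\mathbb E[Y\mid\text{past}]-p\big|\le\iota.$$
Here $\tau$ depends on $\iota$ but not on the record set. A Borel map can read the old record from the final height, append $Y$, and place the token for the next measurement.

**Step 2: estimating the input.** Fix $\delta'>0$. Partition $\mathbb S$ into cells $D_1,\dots,D_m$ of diameter at most $\delta'$, and choose $x^j\in D_j$. Apply $\Phi_{t_0}$, with $t_0$ so small that $\mathsf W_1(\Phi_{t_0}\mu,\mu)\le\delta'$ for all $\mu$. Record the token's cell, and put $p_j=\Phi_{t_0}\mu(D_j)$.

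For each $j$, perform $n$ measurements with $\iota=\delta'/m$, marking the records whose cell is $j$. Choose the numbers $k$ so large that the total probability of misreading a record is at most $\iota\tau$. The marked probability is then within $\iota$ of $p_j$. By orthogonality of martingale differences, the average $\hat p_j$ of the recorded readings satisfies
$$\mathbb E|\hat p_j-p_j|\le C\iota+C/(\tau\sqrt n).$$
Choose $n$ large, replace $\hat p$ by a nearest probability vector in $\ell^1$, and set $\hat\mu=\sum_j\hat p_j\delta_{x^j}$. This estimate is a function of the final record, and $\mathbb E\,\mathsf W_1(\hat\mu,\mu)\le C\delta'$ uniformly in $\mu$.

**Step 3: sampling the output.** Place the final records at the centers of disjoint caps and apply $\Phi_t$. By Girsanov's theorem, as $t\to0$, the law from each center is within $o(1)$ in total variation of the heat kernel conditioned on its cap. This conditioned kernel is atomless and does not depend on $\mu$. Some Borel map on the cap therefore pushes it to the corresponding measure $F(\hat\mu)$.

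The output is uniformly close to $\mathbb EF(\hat\mu)$. By uniform continuity of $F$, this is uniformly close to $F(\mu)$ when $\delta'$ is small. ∎

A partition of unity gives the form of Theorem 3.4 used below:

> **(U)** Any finitely many disjoint compact subsets of $\mathcal P$ can be sent into arbitrarily small neighborhoods of prescribed targets by a single choice of piecewise constant weights.

#### Transfer from a well to a saddle

Fix a well $\rho$ and an eigenfunction $v$ for its top eigenvalue $-\gamma$. Fix a saddle $\rho_*$ with linearization $\mathsf L_*$, top eigenvalue $\kappa>0$, and corresponding coordinate function $\varphi$.

**Lemma A.3.** *After rescaling $\varphi$, there are $a>0$ and $v'\in H_0$ with $\langle\varphi,v'\rangle=1$ such that the following holds. For every $\delta>0$, some piecewise constant weights have a solution map $\Psi$ satisfying*
$$\|\Phi_t\Psi\rho-\rho_*\|\le\delta e^{-at}\quad(t\ge0),\tag{A.8}$$
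$$\|\Psi(\rho+sv)-\Psi\rho-sv'\|\le\delta|s|\quad\text{whenever }\rho+sv\in\mathcal P.\tag{A.9}$$

*Proof.* **Step 1: the direction.** Choose sets $D_\pm$ on which $\pm v>0$, and sets $D'_\pm$ with $\inf_{D'_+}\varphi>\sup_{D'_-}\varphi$. Arrange that $\rho(D_\pm)$ and $\rho_*(D'_\pm)$ all have the same positive value. Both measures are atomless. Hence there are two Borel maps pushing $\rho$ to $\rho_*$ that agree outside $D_+\cup D_-$, with one sending $D_\pm$ to $D'_\pm$ and the other sending $D_\pm$ to $D'_\mp$.

The first map gives a strictly larger value of $\int\varphi\circ G\,dv$ than the second. One of them, say $G$, therefore gives a nonzero value. Put $v'=G_\#v$ and rescale $\varphi$.

**Step 2: the stable manifold.** Let $\Pi$ be the finite-rank spectral projection of $\mathsf L_*$ onto its nonnegative eigenvalues. Choose $a>0$ such that all other eigenvalues are below $-a$. Put $\mathsf N(z)=-\operatorname{div}(z\nabla K*z)$. For small $w\in\ker\Pi$, consider the Lyapunov–Perron equation
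$$z_t=e^{t\mathsf L_*}w+\int_0^te^{(t-s)\mathsf L_*}(I-\Pi)\mathsf N(z_s)\,ds-\int_t^\infty e^{(t-s)\mathsf L_*}\Pi\,\mathsf N(z_s)\,ds.$$
The map $\mathsf N:H_0\to H_{-1}$ is bounded and quadratic. By the spectral bounds (A.3) on $\ker\Pi$, the right side is a contraction on a small ball for the norm $\sup_te^{at}\|z_t\|$. Its fixed point defines a continuous map $\mathsf h(w)=\Pi z_0=O(\|w\|^2)$. Near $\rho_*$, set
$$\Xi(\mu)=\Pi(\mu-\rho_*)-\mathsf h\big((I-\Pi)(\mu-\rho_*)\big).$$
By uniqueness of solutions, $\Xi(\mu)=0$ implies $\|\Phi_t\mu-\rho_*\|\le Ce^{-at}\|\mu-\rho_*\|$.

**Step 3: reaching the stable manifold exactly.** Consider the fields $X=g_*Y$ with $g\in\Gamma$ and $Y\in\mathfrak f$. Their flows lie in $\Gamma$. We claim that the vectors $\Pi\operatorname{div}(\rho_*X)$ span the range of $\Pi$.

Otherwise, a nonconstant combination $\varphi'$ of the coordinate functions satisfies $\int\nabla\varphi'\cdot X\,d\rho_*=0$ for all these fields. Differentiating in the flow times that define $g$ extends this identity to $\mathfrak g$. Lemma A.2(a) then allows $X=\nabla\varphi'$, a contradiction.

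Choose $X_1,\dots,X_m$ giving a basis, and put $g_\theta=e^{\theta_1X_1}\circ\dots\circ e^{\theta_mX_m}$. Then
$$\Xi((g_\theta)_\#\rho_*)=\Lambda\theta+O(|\theta|^2)$$
with $\Lambda$ invertible. Fix a small $\vartheta>0$. Next choose $g\in\Gamma$ close to $G$ in measure. Finally, let $\Psi_\theta$ be the solution map of the fast realization of $g_\theta\circ g$, with $k$ large.

Its weights depend continuously on $\theta$, and (A.6) is uniform on $|\theta|\le\vartheta$. These choices ensure that
$$\|\Xi(\Psi_\theta\rho)-\Lambda\theta\|<\|\Lambda\theta\|\qquad\text{for }|\theta|=\vartheta.$$
Brouwer degree gives $\theta$ with $\Xi(\Psi_\theta\rho)=0$. Set $\Psi=\Psi_\theta$. Since $\Psi\rho$ can be made arbitrarily close to $\rho_*$, we obtain (A.8).

**Step 4: the response.** Let $P^s$ be the transition kernel of a token during this realization when the input law is $\rho+sv$. Then
$$\Psi(\rho+sv)-\Psi\rho=s\,vP^s+\rho(P^s-P^0).$$
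By (A.6), $vP^s=(g_\theta\circ g)_\#v+O(k^{-1/2})$. The choices in Step 3 make this arbitrarily close to $v'$.

Synchronous coupling shows that the two solutions remain within $C|s|$ in $\mathsf W_1$, with $C$ independent of $k$. Their attention drifts therefore differ by at most $C|s|$ for a time $1/k$. A second synchronous coupling gives $\|\rho(P^s-P^0)\|\le C|s|/k$. This proves (A.9). ∎

#### Proof of Proposition 3.5

Fix $n$. We choose $\delta$ small, then $\Psi$ from Lemma A.3, then $h$ small, and finally $\tau$ large. Constants may depend on $n$. They depend on $\delta$ only where indicated.

Put $\zeta_j=\rho+jhv$ and $2r=h^2$. For small $h$, these are probability measures and the balls are disjoint. Let $\|\mu-\zeta_j\|\le h^2$.

**Compression.** Let $z_t=\Phi_t\mu-\rho$. Duhamel's formula, (A.3), and a bootstrap give
$$\|z_t\|\le Ce^{-\gamma t}\|z_0\|,\qquad\|z_t-e^{t\mathsf L}z_0\|\le Ce^{-\gamma t}\|z_0\|^2.$$
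After depth $\tau$ with zero weights, the state is therefore $\rho+e^{-\gamma\tau}(jhv+O(h^2))$.

**Transfer.** Apply $\Psi$ and put $y_0=\Psi\Phi_\tau\mu-\Psi\rho$. By (A.9) and Lemma A.1(a),
$$y_0=e^{-\gamma\tau}\big(jhv'+O(\delta h)+O_\delta(h^2)\big).$$
Choose $h$ so small that the last error is at most $\delta h$.

**Amplification.** Use zero weights for a further depth $\tau'=\gamma\tau/\kappa$. Put $y_t=\Phi_t\Psi\Phi_\tau\mu-\Phi_t\Psi\rho$ and $m_t=\sup_{s\le t}e^{-\kappa s}\|y_s\|$. By (A.3), (A.4), and (A.8),
$$e^{-\kappa t}\|y_t-e^{t\mathsf L_*}y_0\|\le C\int_0^t\big(1+(t-s)^{-1/2}\big)\big(\delta e^{-as}m_t+e^{\kappa s}m_t^2\big)\,ds\le C(\delta m_t+e^{\kappa t}m_t^2).$$
Since $e^{\kappa\tau'}\|y_0\|\le Ch$, a bootstrap gives $m_{\tau'}\le C\|y_0\|$. Hence
$$\langle\varphi,y_{\tau'}\rangle=jh+O(\delta h+h^2).$$
The reference state $\Phi_{\tau'}\Psi\rho$ tends to $\rho_*$ as $\tau\to\infty$. For suitable $\delta$, $h$, and $\tau_0$, and all $\tau\ge\tau_0$, the current state thus belongs to
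$$\mathcal K_j=\{\nu\in\mathcal P:|\langle\varphi,\nu-\rho_*\rangle-jh|\le h/4\}.$$

**Refresh.** These compact sets are disjoint and do not depend on $\tau$. By (U), fixed weights send each $\mathcal K_j$ to within $r$ of $\zeta_j$.

The nonzero portions of the weights do not depend on $\tau$. The total depth is $(1+\gamma/\kappa)\tau$ plus a constant, so it takes every sufficiently large value. ∎

### A.4 Proof for Section 3.3

Throughout this subsection, $\eta$ is small and $N$ is large.

**Lemma A.4 (Escape).** *There are $r_0,C>0$ such that, on a quiet interval of length at least $C\log N$, a run from any configuration stays within $r_0$ of any given saddle with probability at most $1/4$.*

*Proof.* By compactness of $\Sigma$, it suffices to treat a neighborhood of one saddle $\rho$. Start two runs from the same configuration with independent noises, and let $z$ be the difference of their empirical measures. All estimates below hold until one run leaves this neighborhood.

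Write $z=z_++z_-$, where $z_+$ is the component in the top eigenspace. Choose $\kappa_0\in(0,\kappa_1)$ above all smaller eigenvalues, and put
$$Q(z)=\|z_+\|_\rho^2-b\|z_-\|_\rho^2.$$
The coordinate functions are nonconstant and $\rho>0$. Hence the Itô correction of the first term is at least $c/N$ near $\rho$. Fix $b>0$ so small that the correction of $Q$ is also at least $c/N$. The diagonal form of $\mathsf L$ gives
$$2Q(z,\mathsf Lz)\ge2\kappa_0Q(z)+c\|z\|_1^2.$$
After shrinking the neighborhood, (A.4) and Young's inequality yield
$$\mathcal DQ(z)\ge2\kappa_0Q(z)+c\|z\|_1^2-C_1|W_t|^2\|z\|_\rho^2+c/N.$$

To absorb the term involving $W$, set
$$w_t=(C_1+1)\int_0^t|W_s|^2ds,\qquad Z=N\|z\|_\rho^2,\qquad y=NQ(z)+w_tZ.$$
We have $w_t\le C\eta^2$ and $\mathcal D\|z\|_\rho^2\ge-C(\|z\|_1^2+|W_t|^2\|z\|_\rho^2)$. For small $\eta$, it follows that
$$\mathcal Dy\ge2\kappa_0y+2c_2(1+Z),\qquad\frac{d\langle y\rangle}{dt}\le C_2Z,\qquad|y|\le CZ\le C'N.$$

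Put $m=c_2/(2\kappa_0)$ and $\theta=2c_2/C_2$. Stop at the first time $\tau$ when a run leaves the neighborhood, $y$ reaches $-m$, or the depth reaches $L$. Before $\tau$, we have $\mathcal Dy\ge c_2(1+Z)$. Thus $e^{-\theta y}$ is a supermartingale starting at $1$, and
$$\mathbb P(y_\tau=-m)\le e^{-\theta m}=:1-2p_0.$$
For $f(y)=\operatorname{arsinh}(\theta y)$, one has $|f''|\le\theta f'/2$. Therefore
$$\mathcal Df(y)\ge\tfrac12c_2f'(y)(1+Z)\ge c,$$
which gives $\mathbb E\tau\le C\log N$. If $L$ is a large multiple of $\log N$, then $\mathbb P(\tau=L)\le p_0$.

Both runs thus stay in the neighborhood with probability at most $1-p_0$. By independence, one run stays with probability at most $\sqrt{1-p_0}$. A fixed number of repetitions, using the Markov property, reduces this to $1/4$. ∎

**Lemma A.5 (Capture).** *There is an integer $L_*\le C(\log N)^q$ such that, on a quiet interval of length $L_*$, a run from any configuration ends in $\bigcup_m\mathcal B_m$ with probability at least $1/3$.*

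*Proof.* **Step 1: a bound on the motion.** Consider a regular run on a quiet interval of length $O((\log N)^2)$. Let $\nu^k_t$ solve (2.2) from $\mu^N_k$ at time $k$. Put
$$\mathcal E_k=E(\nu^k_{k+1}),\qquad o_k=\sup_{k\le t\le k+1}\|\mu^N_t-\mu^N_k\|.$$
On $[k+1,k+2]$, both $\nu^{k+1}_t$ and $\mu^N_t$ are within $CN^{-1/4}$ of $\nu^k_t$. Apply Lemma A.1(b) to $\nu^k$ on this interval, and compare the terminal energies by Lemma A.1(d). This gives
$$c\,o_{k+1}^2\le\mathcal E_k-\mathcal E_{k+1}+C\|W\|_{L^2(k+1,k+2)}^2+CN^{-1/8}.$$
The energies $\mathcal E_k$ and the quantity $o_0$ are bounded. Summing gives
$$\sum_ko_k^2\le C_3.\tag{A.10}$$

Choose $r_1\le r_0/2$ so small that the $r_1$-neighborhood of each well lies in its $\mathcal B_m$. Call $k$ a *transit time* if $\operatorname{dist}(\mu^N_k,\operatorname{Crit}E)\ge r_1$. By compactness, $\|\Phi_1\mu-\mu\|$ has a positive lower bound at this distance from the critical set. Lemma A.1(c) then gives $o_k\ge c$ at transit times. By (A.10), their number is bounded by a constant $C_4$.

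**Step 2: counting blocks.** Divide the interval into $n$ blocks of the length $L=\lceil C\log N\rceil$ from Lemma A.4. Call a block *stuck* if the run starts within $r_0/2$ of $\Sigma$ and stays within $r_0/2$ of its starting point. By Lemma A.4, each block is stuck with probability at most $1/4$.

Suppose that a regular run does not end in $\bigcup_m\mathcal B_m$. By (T), it is never there at an integer time. A block that is not stuck then either starts at a transit time or contains a displacement of at least $r_0/2$. In the second case, it contributes at least $r_0^2/(4L)$ to (A.10), by Cauchy–Schwarz. The number of blocks that are not stuck is therefore at most
$$C_4+4C_3L/r_0^2.$$

If $\operatorname{Crit}E$ is finite, this improves to $C_4$. Indeed, a unit step starting within $r_1$ of a critical point stays within $C(r_1+\eta)+N^{-1/4}$ of it. Choose this quantity smaller than $r_0/4$ and than half the least distance between critical points. A block without transit times then remains near a single saddle and is stuck.

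In either case, let $n$ be twice the applicable bound, rounded up. An uncaptured regular run has at least $n/2$ stuck blocks. By Markov's inequality, this has probability at most $1/2$. Irregular runs have probability $o(1)$. Take $L_*=nL$. ∎

**Lemma A.6 (Forgetting).** *If the balls $\mathcal B_m$ are small enough, there are $p_1>0$ and an integer $L\le C\log N$ with the following property. On a quiet interval of length $L$, two runs starting from configurations with empirical measures in the same $\mathcal B_m$ have terminal laws on $\mathbb S^N$ at total variation distance at most $1-p_1$.*

*Proof.* **Step 1: bounded entropy.** Put $\rho_t=\Phi^W_t\bar\mu_m$. It stays in $2\mathcal B_m$ by (T), and it is bounded in every $H^k$ by the proof of Lemma A.1(d). By interpolation, it is uniformly close to $\bar\mu_m$ if the ball is small. Thus $c\le\rho_t\le C$. The Holley–Stroock perturbation principle and tensorization give a logarithmic Sobolev inequality for $\rho_t^{\otimes N}$, uniformly in $t$ and $N$ (Bakry et al., 2014).

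For either run, let $P_t$ be its law and $z_t=\mu^N_t-\rho_t$. Apply (A.5) up to the exit from $2\mathcal B_m$. By (T), that exit has probability at most $CLe^{-c\sqrt N}$. Hence
$$\mathbb E\|z_t\|^2\le C(e^{-\gamma t}+N^{-1}).$$

Let $\mathcal H_t=\operatorname{KL}(P_t\,|\,\rho_t^{\otimes N})$, and let $\mathcal I_t$ be the relative Fisher information. Girsanov's theorem bounds the entropy of $P_1$ relative to a product of heat kernels by $CN$. Since these kernels are bounded and $\rho_1\ge c$, we get $\mathcal H_1\le CN$.

The drifts in the equations for $P_t$ and $\rho_t^{\otimes N}$ differ by $\nabla K*z_t(X_i)$ in coordinate $i$. Differentiating the entropy therefore gives
$$\mathcal H_t'\le-\frac\varepsilon2\mathcal I_t+CN\,\mathbb E\|z_t\|^2\le-c\mathcal H_t+C(Ne^{-\gamma t}+1).$$
If $L$ is a large multiple of $\log N$, then $\mathcal H_{L-1}\le C$.

A logarithmic Sobolev inequality implies $\mathsf W_2^2\le C\operatorname{KL}$, with a constant depending only on the logarithmic Sobolev constant (Otto and Villani, 2000). The two laws at time $L-1$ are therefore at bounded $\mathsf W_2$ distance for the product Riemannian metric on $\mathbb S^N$.

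**Step 2: overlap.** Identify the last unit interval with $[0,1]$, and let $P_{s,t}$ be its transition operators. The full drift has Lipschitz constant $C(1+|W_t|)$ in the Euclidean product metric, uniformly in $N$. Synchronous coupling gives $|\nabla P_{s,t}f|\le CP_{s,t}|\nabla f|$.

Let $f>0$ be smooth, put $f_s=P_{s,1}f$, and let $\mathbf x_s$ be a minimizing geodesic of length $D$. Then
$$\frac d{ds}P_{0,s}(\log f_s)(\mathbf x_s)\le P_{0,s}\big(-\varepsilon|\nabla\log f_s|^2+CD|\nabla\log f_s|\big)(\mathbf x_s)\le CD^2.$$
Integration and the variational formula for entropy give
$$\operatorname{KL}\big(P_{0,1}(\mathbf x_1,\cdot)\,|\,P_{0,1}(\mathbf x_0,\cdot)\big)\le CD^2.$$
Integrate against an optimal coupling from Step 1 and use joint convexity. The two terminal laws then have bounded relative entropy. The Bretagnolle–Huber inequality $\mathrm{TV}\le1-\frac12e^{-\operatorname{KL}}$ completes the proof. ∎

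#### Proof of Theorem 3.6

**(a)** Choose $k$ with $(2/3)^k+(1-p_1)^k\le\delta/2$. If $C_\delta$ is large, $[0,T]$ contains more than $\|W\|_{L^2}^2/\eta^2$ disjoint intervals of length $k(L_*+L)$. One of them is quiet. Let $t_*$ be the time $kL_*$ after its start.

By Lemma A.5 and (T), the run is in $\bigcup_m\mathcal B_m$ at time $t_*$, except with probability $(2/3)^k+o(1)$. For large $N$, each $\mathcal B_m$ contains the empirical measure of some configuration $\mathbf x^m$. Let $\mathsf Q_m$ be the law at time $T$ of the run started from $\mathbf x^m$ at time $t_*$.

If the original run is in $\mathcal B_m$, couple it to this reference run. On each of the next $k$ blocks, use a maximal coupling, and keep the runs together once they meet. By Lemma A.6 and (T), they fail to meet with probability at most $(1-p_1)^k+o(1)$.

Let $\alpha_m(\mathbf x)$ be the probability of being in $\mathcal B_m$ at time $t_*$, and assign the remaining probability to $m=1$. This proves (a).

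**(b)** Choose the balls so small that $2\mathcal B_m$ lies within $\delta$ of $\bar\mu_m$. Divide $[0,T]$ into windows of length $L_*$ and one shorter remainder. Let $a_j$ be the probability of being outside $\bigcup_m\mathcal B_m$ at the start of window $j$. For a quiet window, Lemma A.5 and (T) give
$$a_{j+1}\le\tfrac23a_j+CL_*e^{-c\sqrt N}.$$
At most $\|W\|_{L^2}^2/\eta^2$ windows are not quiet. Therefore
$$\sum_ja_j\le C\big(1+\|W\|_{L^2}^2+Te^{-c\sqrt N}\big).$$
The expected number of quiet windows with an irregular run is at most $CTe^{-c\sqrt N}$. A quiet window with a regular run starting in some $\mathcal B_m$ contributes nothing to the quantity in (b). Every other window contributes at most $L_*$. Since $T\le e^{N^{1/3}}$, the claim follows. ∎

### A.5 Proofs for Section 3.4

#### Proof of Theorem 3.7

**Upper bound.** Choose a Borel predictor $F$ with finitely many values $\nu_1,\dots,\nu_n$ and risk below $R$. Fix a small $\delta>0$. By inner regularity, there are disjoint compact sets inside the $F^{-1}(\nu_j)$ that together carry probability at least $1-\delta$. Enlarge them to disjoint closed neighborhoods $\mathcal K_j$. Since $\mathbb E[\|\mu^N_0-\mu\|^2\mid\mu]\le C/N$, the empirical input lies in the correct $\mathcal K_j$ with probability at least $1-\delta-o(1)$.

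Take $\zeta_j$ and $r$ from Proposition 3.5. By (U), there is an encoder sending $\mathcal K_j$ to within $r$ of $\zeta_j$. There is also a decoder sending the $2r$-ball around $\zeta_j$ to within $\delta$ of $\nu_j$. Neither depends on $N$ or $T$.

Place the encoder first and the decoder last. Divide the remaining depth $T'$ into $\lceil T'/(c_0\log N)\rceil$ storage cycles of equal length, using one cycle if $N=\infty$. For large $T$ and $N$, each has length at least $L_0$. The weights are uniformly bounded, and their squared norm is at most $C(1+T/\log N)$.

Divide every stage into steps of length at most one. By Lemma A.1(e), all steps are regular except with probability $CTe^{-c\sqrt N}=o(1)$. On this event, Lemma A.1(a) bounds the deviation from the mean-field solution over a stage by
$$CN^{-1/4}e^{Cc_0\log N}\le CN^{-1/8},$$
provided $c_0$ is small. For large $N$, this is less than both $r$ and $\delta$.

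By induction, the state is within $2r$ of $\zeta_j$ after the encoder and after every cycle. The output is within $2\delta$ of $\nu_j$. Since $\ell$ is bounded and uniformly continuous, the risk is at most $R$ for small $\delta$ and large $N$.

If $R>R_M$, we may take $n\le M$. Encode into the interiors of distinct $\mathcal B_m$, use zero weights in the middle, and decode from the balls $2\mathcal B_m$. Property (T) gives the same conclusion at bounded cost.

**Lower bound.** Choose $\delta$ with $\delta\operatorname{osc}\ell<R_M-R$, and suppose that Theorem 3.6(a) applies. Its mixture can be generated by first sampling one configuration from each $\mathsf Q_m$, independently of the data, and then selecting one using $\alpha(X(0))$. Conditionally on these configurations, this is a randomized predictor with at most $M$ values. Its risk is at least $R_M$. Hence
$$\mathcal R_{N,T}(W)\ge R_M-\delta\operatorname{osc}\ell>R.$$
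Weights with risk at most $R$ must therefore satisfy $C_\delta(1+\|W\|_{L^2}^2)(\log N)^q>T$. ∎

#### Proof of Corollary 3.8

In the first regime, Theorem 3.7 gives $\limsup\inf_WJ\le R$ for every $R>R_\infty$. The risk is always at least $R_\infty$, so it converges to $R_\infty$.

In the second regime, the bounded-cost statement gives $\limsup\inf_WJ\le R_M$. Comparison with zero weights gives $\|W^*\|_{L^2}^2\le C/\lambda_{\rm reg}=o(T/(\log N)^q)$. The lower bound then excludes every risk level below $R_M$. ∎

#### Proof of Theorem 3.9

**Step 1: most layers are near critical points.** Write $\mu_t=\Phi^{W^T}_t\mu$. The first quiet unit interval ends at a time $t_1=o(T)$. By Lemma A.1(b,d),
$$\int_{t_1}^T\|\partial_t\mu_t\|^2dt=o(T)$$
uniformly in the prompt. If $\operatorname{dist}(\mu_t,\operatorname{Crit}E)\ge\delta$ and $t\le T-1$, compactness and Lemma A.1(c) give
$$\int_t^{t+1}\big(\|\partial_s\mu_s\|^2+|W^T_s|^2\big)\,ds\ge c_\delta.$$
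Integrating in $t$ shows that these layers have total length $o(T)$.

**Step 2: layers near wells merge prompts.** By (A.5) and (T), there are $r'>0$ and an integer $L$ with the following property. On a quiet interval of length $L$, the distance between two solutions starting within $r'$ of the same well is at least halved. Take $4r'$ smaller than the distances between wells.

Call a layer *free* for a prompt if its state is farther than $r'$ from every well. Let $f_T$ be the expected fraction of free layers. By averaging over offsets, choose a grid of spacing $L$ on which the expected number of free times is at most $f_TT/L$. Let $\mathcal G$ be the set of prompts with at most $\theta_0T/L$ free grid times. Markov's inequality gives $\mathbb P(\mu\notin\mathcal G)\le f_T/\theta_0$.

Take any $M+1$ prompts in $\mathcal G$, and let $D_t$ be their least pairwise distance at layer $t$. If none is free at the start of a quiet grid interval, the closest pair lies near the same well. Thus $D_t$ is at least halved on that interval. Apply Lemma A.1(a) on all other intervals. Since only $o(T)$ intervals are not quiet,
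$$\log D_T\le-\frac TL\Big[\big(1-(M+1)\theta_0\big)\log2-CL(M+1)\theta_0\Big]+o(T).$$
Fix $\theta_0>0$ so that the bracket is positive. Then $D_T\to0$ uniformly over these choices of prompts.

**Step 3: the risk.** By taking a maximal separated subset, we cover the outputs of $\mathcal G$ by at most $M$ balls of radius $o(1)$. Replacing each output by its nearest center gives a predictor with at most $M$ values. Therefore
$$R_M\le R+o(1)+(\operatorname{osc}\ell)\,f_T/\theta_0.$$
It follows that $\liminf f_T\ge\theta:=\theta_0(R_M-R)/\operatorname{osc}\ell$. For $\delta\le r'$, Step 1 shows that all free layers, apart from a set of length $o(T)$, are within $\delta$ of $\Sigma$. This proves the first assertion.

Finally, choose $R'\in(R_\infty,R)$. Theorem 3.7 gives $\inf J\le R'+C\lambda_{\rm reg}\le R$ for small $\lambda_{\rm reg}$ and all large $T$. Minimizers then have risk at most $R$ and squared norm at most $2\operatorname{osc}\ell/\lambda_{\rm reg}$, so the first assertion applies to them. ∎
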